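# How Low Can a Robustness Curve Lie? — Unstable Poles, Order and Margins for a Full Complex Block

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how low the robustness curve of a feedback system can lie when its deterministic stability margin and its order are given. The uncertainty is one constant complex $n\times m$ block, $n\le m$, uniformly distributed in a spectral norm ball whose radius is $r$ times the margin. For every stable system of order $\nu$, we prove that the expected number of unstable closed-loop poles is at most $\nu\beta(r)$, where $\beta$ is an explicit negative binomial sum. Equality holds at every radius for every square all-pass system.

For $\nu\ge n$ and $1<r<\sqrt{1+m/n}$, the resulting bound on the probability of instability is sharp up to an explicit factor independent of $\nu$, provided the bound is at most $1-r^{-2}$. For large square blocks, it follows that the probabilistic margin is at least $\sqrt2-o(1)$ times the deterministic margin, unless the ratio of order to risk is exponential in the block size.

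## 1. Introduction

Probabilistic robustness analysis accepts a small risk in exchange for a larger tolerance of uncertainty. The exchange is described by the *robustness function* of Barmish, Lagoa and Tempo [2],
$$\mathscr P(r)=\inf_{0<\rho\le r}\mathbb P(\rho),$$
where $\mathbb P(\rho)$ is the fraction, by volume, of the uncertainty ball $\mathcal B_\rho$ on which the requirement holds. Its graph is the *robustness curve*. The curve equals one up to the *deterministic margin* $\rho_0$. The *probabilistic margin* at risk $\varepsilon$ is $\rho(\varepsilon)=\sup\{r:\mathscr P(r)\ge1-\varepsilon\}$.

Chen, Zhou and Aravena [4] point out that a margin can mislead because it conceals the roll-off of the curve, and they give efficient algorithms for simulating the whole curve. Their Lemma 2, which sharpens an estimate in [2], limits the roll-off. In an uncertainty space of real dimension $d$ it gives
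$$\mathscr P(r)\ge(\rho_0/r)^d,\qquad r\ge\rho_0. \tag{1.1}$$
For the complex $30\times30$ block used as an example in [4], the right side is below $1/2$ already at $r=1.0004\rho_0$.

*Can the stability curve of a feedback system really lie that low, and how many states does such a system need?* We answer this for one full complex block. The bound (1.1) is approached as the order tends to infinity, but each state contributes at most an explicit amount of risk. For the $30\times30$ block at $r=1.1\rho_0$, that amount is less than $4\times10^{-10}$.

The earlier control results known to us treat one system at a time. Curves for a full block are obtained by simulation in [3, 5]. Guaranteed probability bounds for a given system are computed in [11, 17], and concentration estimates in the gap metric appear in [14]. We know of no earlier improvement of (1.1) in terms of the margin and the order alone.

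The closest mathematical work concerns a single random matrix, which corresponds to a single frequency. Życzkowski and Sommers [18] found the eigenvalue law of truncated unitary matrices. Wei and Fyodorov [15] found the mean eigenvalue density of a Haar unitary matrix times a fixed matrix; see also [1, 8, 12], and [9] for the infinite-dimensional theory. To treat all frequencies without loss, we show that the mean logarithmic determinant in this model is supermodular in the singular values. We have not found this property in the literature.

Section 2 sets up the problem. Section 3 bounds the number of unstable poles, Section 4 estimates the lowest curve, and Section 5 compares the two margins. Proofs are collected in the Appendices.

## 2. Systems with the Same Margin

Let $\mathcal B_r=\{\Delta\in\mathbb C^{n\times m}:\bar\sigma(\Delta)\le r\}$, so that $d=2nm$. After transposing if necessary, $n\le m$. A *system of order* $\nu\ge1$ is an $m\times n$ transfer matrix with a minimal realization
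$$M(s)=D+C(sI-A)^{-1}B,$$
where $A$ is a $\nu\times\nu$ Hurwitz matrix. The coefficients may be real or complex.

For almost every $\Delta$ the loop is well posed, with state matrix $A_\Delta=A+B(I-\Delta D)^{-1}\Delta C$, and
$$\det(sI-A_\Delta)\det(I-\Delta D)=\det(sI-A)\det(I-\Delta M(s)). \tag{2.1}$$
Let $\mathbf u(\Delta)$ be the number of eigenvalues of $A_\Delta$ in the closed right half-plane, counted with multiplicity. The requirement is stability, that is, $\mathbf u=0$. By the small gain theorem [16], $\rho_0=1/\|M\|_\infty$.

We use two published facts about a Haar distributed unitary matrix of size $n+m$.

**(F1)** Its upper left $n\times m$ corner is uniformly distributed on $\mathcal B_1$ [6].

**(F2)** The squared moduli of the eigenvalues of its upper left $n\times n$ corner are distributed, as an unordered set, like independent $\mathrm{Beta}(k,m)$ variables, $k=1,\dots,n$ ([18] and [10, Theorem 4.7.1]).

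For $r>1$ we write throughout
$$x=r^{-2},\qquad c_j=\binom{m+j-1}{j}x^j(1-x)^m,\qquad p_k=\Pr\{\mathrm{Beta}(k,m)>x\}=\sum_{j=0}^{k-1}c_j .$$

As an illustration, let $W$ be an $m\times n$ isometry and consider
$$M_1(s)=\frac{1-s}{1+s}\,W,\qquad M_2(s)=\Big(\frac{1-s}{1+s}\Big)^n e_1e_1^{\mathsf T}.$$
Both have order $n$ and margin one. By (F1) and (F2),
$$\mathscr P_1(r)=\prod_{k=1}^n(1-p_k),\qquad \mathscr P_2(r)=1-(1-x)^{n+m-1}. \tag{2.2}$$
For large $m=n$, the first curve falls near $r=\sqrt2$ and the second at radii of order $\sqrt n$. So margin and order do not determine the curve. We shall see that they do place a floor under it.

## 3. Expected Number of Unstable Poles

Define the *risk per state* by $\beta(r)=0$ for $r\le1$ and
$$\beta(r)=\frac1n\sum_{k=1}^np_k=\sum_{j=0}^{n-1}\Big(1-\frac jn\Big)\binom{m+j-1}{j}r^{-2j}(1-r^{-2})^m,\qquad r>1 .$$
This function is continuous and nondecreasing.

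**Theorem 1.** *Let $M$ be a system of order $\nu$ with margin $\rho_0$, and let $\Delta$ be uniform on $\mathcal B_r$.*

*(I) $\mathbb E[\mathbf u]\le\nu\beta(r/\rho_0)$. Consequently,*
$$\mathscr P(r)\ge1-\nu\beta(r/\rho_0).$$

*(II) Suppose $M=W\Theta$, where $W$ is a constant isometry and $\Theta$ is an $n\times n$ all-pass system of order $\nu$. Then $\mathbb E[\mathbf u]=\nu\beta(r)$ for every $r$.*

The proof is given in Appendix A. The bound does not involve bandwidth, damping or pole locations. By (II), it is optimal for every $n$, $m$, $\nu$ and $r$.

**Remark 1.** For $n=m=30$, inequality (C.3) below gives the following values.

| $r/\rho_0$ | $1.05$ | $1.10$ | $1.15$ | $1.20$ |
|---|---|---|---|---|
| $\beta$ is less than | $4\times10^{-17}$ | $4\times10^{-10}$ | $1.1\times10^{-6}$ | $1.2\times10^{-4}$ |

Thus every such loop with at most $1000$ states has $\mathscr P(1.1\rho_0)>1-4\times10^{-7}$. At the same radius, the guarantee (1.1) is below $10^{-74}$. By [2], our guarantee also covers every radially symmetric, nonincreasing density supported in the same ball.

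Theorem 1 rests on the following identity. Let $U$ be Haar distributed on $U(N)$, $N\ge2$. For $a\in[0,\infty)^N$ put
$$F(a)=\mathbb E\ln\big|\det\big(I-U\operatorname{diag}(a)^{1/2}\big)\big|^2,\qquad b_i=a_i-1,\qquad q(t)=\prod_{i=1}^N(1+tb_i).$$

**Theorem 2.** *If no $a_i$ equals one, then*
$$F(a)=\int_0^1dt\oint_\Gamma\frac{ds}{2\pi\mathrm i}\,\frac{1}{(t-s)^2}\,\frac{q(t)}{q(s)}, \tag{3.1}$$
*where $\Gamma$ is a positively oriented contour in the open left half-plane enclosing all negative zeros of $q$. On all of $[0,\infty)^N$, the function $F$ is continuous and supermodular: its increments in one variable are nondecreasing in each of the others.*

The proof is given in Appendix B.

## 4. The Lowest Robustness Curve

Several poles may become unstable together, so Theorem 1(II) does not show that the bound on $\mathscr P$ is tight. Let $\mathcal M_\nu$ be the class of systems with real coefficients, order at most $\nu$ and margin one. The lower envelope of their curves is $1-\mathcal R_\nu$, where
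$$\mathcal R_\nu(r)=\sup_{M\in\mathcal M_\nu}\,[1-\mathscr P(r)] .$$

**Theorem 3.** *Let $r>1$ and $r_*=\sqrt{1+m/n}$.*

*(I) $\mathcal R_1(r)=\beta(r)$.*

*(II) If $\nu\ge n$ and $r<r_*$, then*
$$\min\left\{\frac1{16}\Big(1-\frac{r^2}{r_*^2}\Big)\nu\beta(r),\ \frac{1-r^{-2}}2\right\}\le\mathcal R_\nu(r)\le\nu\beta(r).$$

*(III) $\lim_{\nu\to\infty}\mathcal R_\nu(r)=1-r^{-d}$.*

The proof is given in Appendix C.

**Remark 2.** Statement (III) says that (1.1) cannot be improved for stability problems of unrestricted order. Statement (II) counts the states needed to exceed a risk $\varepsilon<(1-r^{-2})/2$ at a radius $r<r_*$. More than $\varepsilon/\beta(r)$ states are necessary. Any order that is at least $n$ and exceeds $16(1-r^2/r_*^2)^{-1}\varepsilon/\beta(r)$ is sufficient.

## 5. Guaranteed Probabilistic Margin

For square blocks the bounds can be inverted in closed form.

**Theorem 4.** *Let $m=n$.*

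*(I) For every system of order $\nu$ and every $\varepsilon\in(0,1)$,*
$$\frac{\rho(\varepsilon)}{\rho_0}\ge\left(\frac{2}{1+\sqrt{1-(\varepsilon/\nu)^{1/n}}}\right)^{1/2}.$$

*(II) Let $n\to\infty$ and $\varepsilon\to0$, with $\nu\ge n$ and $\frac1n\ln\frac\nu\varepsilon\to c\in[0,\infty)$. Then*
$$\inf_{M\in\mathcal M_\nu}\rho(\varepsilon)\longrightarrow\left(\frac{2}{1+\sqrt{1-e^{-c}}}\right)^{1/2}.$$

The proof is given in Appendix D. In particular, the limit in (II) is $\sqrt2$ when $\nu$ and $1/\varepsilon$ grow polynomially in $n$.

## 6. Conclusion

For one full complex block, the deterministic margin and the order give a lower bound on the robustness curve without any simulation. The underlying pole count is exactly optimal, and the probability bound is optimal up to the factor and within the range stated in Theorem 3. The proofs use complex unitary invariance. They do not cover real, block-diagonal or dynamic uncertainty.

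## Appendix A. Proof of Theorem 1

We use Theorem 2, which is proved independently in Appendix B, and standard facts about subharmonic functions [13].

Normalize $\rho_0=1$. The case $r\le1$ is the small gain theorem, so let $r>1$. Write $\beta=\beta(r)$, $\ell=\ln r^2$ and $\mathbf 1=(1,\dots,1)$. With $N=n+m$, define
$$\varphi(y)=F(e^{y_1},\dots,e^{y_n},0,\dots,0),\qquad y\in\mathbb R^n.$$
Nondecreasing functions of $y$ are extended to $y_j=-\infty$ by monotone limits. Put $y_j(s)=\ell+\ln\sigma_j^2(M(s))$. By (F1) and the singular value decomposition,
$$\mathbb E\ln|\det(I-\Delta M(s))|^2=\varphi(y(s)). \tag{A.1}$$

The plan is to continue (A.1) to the left half-plane as a subharmonic function of slow growth. Two lemmas are needed, of which the first is standard.

**Lemma 1.** *Let $\psi:\mathbb R^n\to[0,\infty)$ be convex, symmetric and nondecreasing in each variable. If $X(s)$ is an analytic $m\times n$ matrix, then $\psi(\ln\sigma_1^2(X(s)),\dots,\ln\sigma_n^2(X(s)))$ is subharmonic.*

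*Proof.* Replace each argument $y_j$ of $\psi$ by $\max(y_j,-L)$. The original function is the decreasing limit as $L\to\infty$, so we may assume the composition is continuous.

The function $\psi$ is a supremum of affine functions $c+\sum\theta_jy_j$ with $\theta_j\ge0$. When $y_1\ge\dots\ge y_n$, symmetry and rearrangement allow us to keep only those with $\theta_1\ge\dots\ge\theta_n$. Each of these yields a constant plus a nonnegative combination of the subharmonic functions
$$\sum_{j\le k}\ln\sigma_j^2(X(s))=\ln\|{\wedge^k}X(s)\|^2.$$
A continuous supremum of subharmonic functions is subharmonic. $\square$

**Lemma 2.** *The function $\varphi$ is smooth near $\ell\mathbf 1$, with gradient $\beta\mathbf 1$ at that point. There is a function $\psi$ as in Lemma 1 that equals $\varphi$ on $\{y\le\ell\mathbf 1\}$ and satisfies, for all $y$,*
$$\beta\sum_j(y_j-\ell)\le\psi(y)-\varphi(\ell\mathbf 1)\le\beta\sum_j(y_j-\ell)_+ . \tag{A.2}$$

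*Proof.* The function $\mathbb E\ln|\det(I-U\operatorname{diag}(e^{z_1/2},\dots,e^{z_n/2},0,\dots,0))|^2$ is plurisubharmonic in $z\in\mathbb C^n$ and equals $\varphi(\operatorname{Re}z)$. Hence $\varphi$ is convex. It is symmetric, and it is nonnegative by (B.1). It stays bounded as $y_j\to-\infty$, so convexity makes it nondecreasing.

Smoothness near $\ell\mathbf 1$ follows from (3.1). Let $z_1,\dots,z_n$ be the eigenvalues in (F2). By (B.1),
$$\varphi(\tau\mathbf 1)=\mathbb E\sum_k(\tau+\ln|z_k|^2)_+ .$$
The derivative at $\tau=\ell$ is $\sum_kp_k=n\beta$. Symmetry gives $\nabla\varphi(\ell\mathbf 1)=\beta\mathbf 1$.

For $y\le\ell\mathbf 1$ and $h>0$ we have
$$\varphi(y)-\varphi(y-he_j)\le\beta h. \tag{A.3}$$
Indeed, by supermodularity the left side does not decrease when the other coordinates are raised to $\ell$. By convexity it is then at most $h\,\partial_j\varphi(\ell\mathbf 1)$.

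Now set
$$\psi(y)=\inf_{z\in\mathbb R^n}\Big\{\varphi(z)+\beta\sum_j(y_j-z_j)_+\Big\}.$$
This function is nonnegative, convex, symmetric, nondecreasing and at most $\varphi$. If $y\le\ell\mathbf 1$, then (A.3) and monotonicity give, for every $z$,
$$\varphi(y)\le\varphi(\min(y,z))+\beta\sum_j(y_j-z_j)_+\le\varphi(z)+\beta\sum_j(y_j-z_j)_+ .$$
So $\psi(y)=\varphi(y)$. The choice $z=\ell\mathbf 1$ gives the upper bound in (A.2). The tangent plane of $\varphi$ at $\ell\mathbf 1$ gives the lower bound. $\square$

**Proof of statement (I).** Let $\chi(s)=\det(sI-A)$ and
$$w(s)=\psi(y(s))+\beta\ln|\chi(s)|^2 .$$
By Lemma 1, $w$ is subharmonic away from the poles of $M$.

By the Schur complement formula, $\chi$ times any minor of $M$ is a polynomial of degree at most $\nu$. Also, $\sum_j\ln^+\sigma_j^2(M)=\max_{0\le k\le n}\ln\|{\wedge^k}M\|^2$. Hence (A.2) gives
$$w(s)\le\varphi(\ell\mathbf 1)+\beta\max_{0\le k\le n}\ln\|\chi(s)\,{\wedge^k}M(s)\|^2\le\mathrm{const}+\nu\beta\ln(1+|s|^2).$$
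Thus $w$ is bounded above near the poles and extends subharmonically to $\mathbb C$. By Jensen's formula, the positive measure $\frac1{4\pi}\nabla^2w$ has total mass at most $\nu\beta$.

In the open right half-plane we have $y(s)\le\ell\mathbf 1$, so $w$ differs from (A.1) by a harmonic function. There the integrand in (A.1) is bounded above and has nonnegative mean, so Fubini's theorem applies against test functions. For an analytic $f\not\equiv0$, the measure $\frac1{4\pi}\nabla^2\ln|f|^2$ counts the zeros of $f$. By (2.1), the mass of the open right half-plane is therefore the expected number of eigenvalues of $A_\Delta$ in it. This number is at most $\nu\beta$.

To include the imaginary axis, apply this result to $M(s-\eta)$ and let $\eta\downarrow0$. The norm of that system tends to one, and $\beta(\cdot)$ is continuous. The bound on $\mathscr P$ follows from $\Pr\{\mathbf u\ge1\}\le\mathbb E[\mathbf u]$ and the monotonicity of $\beta(\cdot)$.

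**Proof of statement (II).** For a minimal square all-pass system, $\chi\det\Theta$ is a polynomial of degree $\nu$ whose zeros are the mirror images of the poles. Hence
$$w_0=\varphi(\ell\mathbf 1)+\beta\ln|\chi\det\Theta|^2$$
is harmonic near the closed left half-plane. By (A.2), $w\ge w_0$, so the total mass of $\frac1{4\pi}\nabla^2w$ is exactly $\nu\beta$.

In the closed left half-plane, $\Theta(s)^{-1}=\Theta(-\bar s)^*$ is a contraction. So all $y_j(s)\ge\ell$, and (A.2) gives $w=w_0$. Near the imaginary axis $y_j(s)-\ell=O(|\operatorname{Re}s|)$, so Lemma 2 and Taylor's formula give $w-w_0=O(|\operatorname{Re}s|^2)$ locally uniformly. By Jensen's formula, a disc of radius $\eta$ centered on the axis has mass $O(\eta^2)$. The axis therefore has no mass, and the whole mass $\nu\beta$ lies in the open right half-plane. $\square$

## Appendix B. Proof of Theorem 2

Let $\Lambda=\operatorname{diag}(a)$, and let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $U\Lambda^{1/2}$. Averaging over a scalar phase of $U$ gives
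$$F(a)=\mathbb E\sum_i\ln^+|\lambda_i|^2 . \tag{B.1}$$
In particular, $F$ is continuous. Write $Q=q(t)/q(s)$, and abbreviate $\int_0^1dt\oint_\Gamma\frac{ds}{2\pi\mathrm i}$ by $\iint$.

We start with the mean density of the squared moduli. Other expressions for it appear in [1, 15]. The integration over eigenvectors used here follows [7, 8].

**Lemma 3.** *Let the $a_i$ be positive and distinct. Then the mean counting measure of the $|\lambda_i|^2$ has a density. If no $a_i$ equals one, the value of this density at $1$ is*
$$\varrho(a)=N\iint Q\sum_{i=1}^N\frac{a_i}{(1+tb_i)(1+sb_i)} .$$

*Proof.* The eigenvalues are almost surely simple. The eigenlines are the fixed points of the map $[v]\mapsto[U\Lambda^{1/2}v]$ of projective space. At a fixed point with eigenvalue $\lambda$, the derivative of this map is $Y/\lambda$, where $Y$ is the compression of $U\Lambda^{1/2}$ to $v^\perp$. The image of any given point is uniformly distributed. So the Kac–Rice formula gives, for Borel $\phi\ge0$,
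$$\mathbb E\sum_i\phi(|\lambda_i|^2)=\mathbb E\big[\phi(v^*\Lambda v)J(v)\big], \tag{B.2}$$
where $v$ is a uniform unit vector and
$$J(v)=\mathbb E\big[\,|\det(I-Y/\lambda)|^2\ \big|\ U\Lambda^{1/2}v\in\mathbb Cv\big].$$
The existence of a density follows, since $v^*\Lambda v$ has one.

We evaluate $J$ when $v^*\Lambda v=1$. Let $S$ be the restriction to $v^\perp$ of $\Lambda-\Lambda vv^*\Lambda$, a matrix that annihilates $v$. Under the conditioning, $U$ maps $(\Lambda^{1/2}v)^\perp$ onto $v^\perp$ as a Haar isometry. Hence $Y/\lambda$ has the law of $VS^{1/2}$, with $V$ Haar on $U(N-1)$. Schur orthogonality for the exterior powers yields
$$J(v)=\sum_{k=0}^{N-1}\binom{N-1}{k}^{-1}\operatorname{tr}{\wedge^k}S=N\int_0^1\det\big((1-t)I+tS\big)\,dt .$$
The rank-one determinant formula and $\sum a_i|v_i|^2=1$ give
$$\det\big((1-t)I+tS\big)=\frac{q(t)}{1-t}\Big(1-t\sum_i\frac{a_i^2|v_i|^2}{1+tb_i}\Big)=q(t)\sum_i\frac{a_i|v_i|^2}{1+tb_i}.$$
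Let $h_i$ be the density of the measure $\mathbb E\big[|v_i|^2;\ \sum_jb_j|v_j|^2\in\cdot\,\big]$. By (B.2),
$$\varrho(a)=N\int_0^1q(t)\sum_i\frac{a_i\,h_i(0)}{1+tb_i}\,dt. \tag{B.3}$$

The vector $(|v_j|^2)_j$ is uniform on the simplex. So $h_i$ is bounded and piecewise polynomial with breakpoints $b_j$, and in particular it is continuous at $0$. Write $|v_j|^2=\xi_j/T$, where the $\xi_j$ are independent standard exponential variables and $T=\sum\xi_j$ is independent of the ratios. The measure $\mathbb E[\xi_i;\ \sum b_j\xi_j\in\cdot\,]$ has density $z\mapsto\mathbb E[h_i(z/T)]$, which equals $h_i(0)$ at $z=0$. Its transform is
$$\mathbb E\big[\xi_ie^{-s\sum b_j\xi_j}\big]=\frac1{q(s)(1+sb_i)},\qquad s\in\mathrm i\mathbb R .$$
Fourier inversion, with the contour closed to the left, gives
$$h_i(0)=\oint_\Gamma\frac{ds}{2\pi\mathrm i}\,\frac1{q(s)(1+sb_i)}.$$
Substitution in (B.3) completes the proof. $\square$

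**Proof of the identity.** Let $G(a)$ be the right side of (3.1). It is real analytic where no $a_i$ equals one. Put $\mathcal D=\sum_ia_i\,\partial/\partial a_i$. Then
$$\mathcal DQ=Q\sum_i\Big(\frac{ta_i}{1+tb_i}-\frac{sa_i}{1+sb_i}\Big)=(t-s)\,Q\sum_i\frac{a_i}{(1+tb_i)(1+sb_i)}. \tag{B.4}$$
Since $\frac{ta_i}{1+tb_i}=t+t(1-t)\frac{b_i}{1+tb_i}$, we also have
$$\mathcal DQ=N(t-s)Q+t(1-t)\,\partial_tQ+s(1-s)\,\partial_sQ .$$
Insert this in $\mathcal DG$ and integrate the last two terms by parts. There are no boundary terms, and
$$\partial_t\frac{t(1-t)}{(t-s)^2}+\partial_s\frac{s(1-s)}{(t-s)^2}=0 .$$
Together with (B.4) and Lemma 3, this gives
$$\mathcal DG=N\iint\frac Q{t-s},\qquad\mathcal D^2G=\varrho . \tag{B.5}$$

Fix $a$ with distinct positive entries, and let $f(\tau)=F(e^\tau a)$ and $g(\tau)=G(e^\tau a)$. Both vanish for large negative $\tau$. By (B.1) and Lemma 3, $f'$ is absolutely continuous and $f''(\tau)=\varrho(e^\tau a)$ almost everywhere. By (B.5), $g$ satisfies the same equation except at the finitely many $\tau$ where some $b_i$ changes sign.

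As $b_i\downarrow0$, the residue at $-1/b_i$ contributes $O(b_i^N)$ to $G$ and $O(b_i^{N-1})$ to $\mathcal DG$. So $g$ and $g'$ extend continuously across these points, and $f=g$. Continuity extends (3.1) to repeated and zero entries.

**Proof of supermodularity.** We have $\frac{\partial}{\partial b}\frac{1+tb}{1+sb}=\frac{t-s}{(1+sb)^2}$. Differentiating in two different variables therefore cancels the kernel of (3.1), and the integral factors:
$$\frac{\partial^2F}{\partial a_i\,\partial a_j}=\Big(\int_0^1\prod_{k\ne i,j}(1+tb_k)\,dt\Big)\Big(\oint_\Gamma\frac{ds}{2\pi\mathrm i}\,\frac1{q(s)(1+sb_i)(1+sb_j)}\Big).$$
The first factor is positive because $b_k\ge-1$. By Fourier inversion, the second is the probability density at zero of $\sum_kb_k\xi_k+b_i\xi'+b_j\xi''$, where $\xi',\xi''$ are two more independent standard exponential variables. So it is nonnegative.

Thus $F$ is supermodular on each box cut out by the hyperplanes $a_k=1$ and, by continuity, on its closure. Mixed second differences add when a rectangle is subdivided, so $F$ is supermodular everywhere. $\square$

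## Appendix C. Proof of Theorem 3

Here $\Delta$ is uniform on $\mathcal B_1$ and the uncertainty is $r\Delta$. We write $\operatorname{spr}$ for the spectral radius. The idea is to test $\Delta$ against a different isometry in each of many frequency bands.

**Lemma 4.** *For any complex $m\times n$ isometries $W_1,\dots,W_K$,*
$$\mathcal R_{4nK}(r)\ge\Pr\{\max_k\operatorname{spr}(\Delta W_k)^2>x\}.$$

*Proof.* For $\eta,L>0$ let $\phi_\eta(s)=\frac{1-s}{(1+s)(1+\eta s)}$ and
$$M_{\eta,L}(s)=\sum_{k=1}^K\big[W_k\,\phi_\eta(s-\mathrm ikL)+\overline{W_k}\,\phi_\eta(s+\mathrm ikL)\big].$$
This system is stable, has real coefficients, and has order at most $4nK$. Since $\phi_\eta$ is strictly proper with norm one, $\|M_{\eta,L}\|_\infty\to1$ as $L\to\infty$.

Choose $\eta_l\to0$, let $L_l\to\infty$ fast enough, and normalize. We obtain systems $M_l\in\mathcal M_{4nK}$ such that, for each $k$,
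$$M_l(s+\mathrm ikL_l)\to\frac{1-s}{1+s}\,W_k$$
locally uniformly in $\operatorname{Re}s>0$. If $\operatorname{spr}(r\Delta W_k)>1$, then $\det(I-r\frac{1-s}{1+s}\Delta W_k)$ has a zero in this half-plane, and it equals one at $s=1$. By Hurwitz's theorem and (2.1), the loop with $M_l$ is unstable for all large $l$. Fatou's lemma gives the claim. $\square$

The next comparison is of the type introduced by Dedieu and Shub [7]; see also [12]. We include a proof.

**Lemma 5.** *If the law of an $n\times n$ random matrix $X$ is invariant under left and right unitary multiplication, then $\operatorname{spr}(X)$ stochastically dominates $\|Xe_1\|$.*

*Proof.* Stochastic order is preserved by weak limits. After adding a small complex Gaussian matrix, we may assume that $X$ has a density $h$. Let $H(z)=\int h(\operatorname{diag}(z)+T)\,dT$, the integral being over strictly upper triangular $T$. This depends only on the moduli $|z_j|$.

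By the Jacobian of the Schur decomposition [10, Chapter 6], the eigenvalues in random order have density proportional to $H(z)\prod_{i<j}|z_i-z_j|^2$. In particular, $H$ is symmetric. By the Jacobian of the QR decomposition, the diagonal of the triangular factor $R$, given independent uniform phases, has density proportional to $H(z)\prod_j|z_j|^{2(n-j)}$.

The phase average of $\prod_{i<j}|z_i-z_j|^2$ is the sum of $\prod_j|z_{\pi(j)}|^{2(n-j)}$ over permutations $\pi$. So the two unordered sets of moduli have the same law. Hence $\operatorname{spr}(X)$ has the law of $\max_jR_{jj}$, which is at least $R_{11}=\|Xe_1\|$. $\square$

**Lemma 6.** *Let $v$ be an independent uniform unit vector in $\mathbb C^m$, and let $\zeta=\Pr\{\|\Delta v\|^2>x\mid\Delta\}$. Then*
$$\mathbb E[\zeta]=p_n,\qquad\mathbb E[\zeta^2]\le\frac{p_n^2}{1-x}.$$

*Proof.* Embed $\mathbb C^m$ in $\mathbb C^{n+m}$, and let $P$ be the projection on the first $n$ coordinates. By (F1), $\|\Delta v\|^2=\|Pu\|^2$ with $u=Uv$ uniform. This variable is $\mathrm{Beta}(n,m)$, which gives the mean. If $m=1$, then $\zeta$ is an indicator with mean $1-x$, and the second claim is an equality.

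Let $m\ge2$, let $v'$ be an independent copy of $v$, and put $u'=Uv'$. Then
$$\mathbb E[\zeta^2]=\Pr\{\|Pu\|^2>x,\ \|Pu'\|^2>x\}.$$
Given $u$, the law of the line $[u']$ is invariant under the unitary maps fixing $u$, and $1-|u^*u'|^2$ is $\mathrm{Beta}(m-1,1)$.

The same law is obtained from the line $[g+\tau u]$, constructed as follows. Let $\vartheta\sim\mathrm{Beta}(m-1,n)$. Given $\vartheta$, let $\tau$ be a centered complex Gaussian scalar of variance $\vartheta^{-1}-1$. Let $g$ be an independent standard complex Gaussian vector. For $g+\tau u$, the squared lengths of the components orthogonal and parallel to $u$ have ratio $\vartheta\,\gamma_{n+m-1}/\gamma_1$, where the $\gamma_k$ are independent gamma variables of shape $k$. This has the required law of $\gamma_{m-1}/\gamma_1$.

In this representation, the event $\|Pu'\|^2>x$ reads
$$(1-x)\,\|Pg+\tau Pu\|^2>x\,\|(I-P)g+\tau(I-P)u\|^2 .$$
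Given $\tau$, the two squared norms are independent scaled noncentral chi-square variables. As $\|Pu\|$ grows, the first increases stochastically and the second decreases. So the conditional probability of the event is largest when $\|Pu\|=1$.

In that case $\|(I-P)u'\|^2$ is a product of independent $\mathrm{Beta}(m-1,1)$ and $\mathrm{Beta}(m,n-1)$ variables, the latter being $1$ if $n=1$. The product is $\mathrm{Beta}(m-1,n)$. Thus, for every $u$,
$$\Pr\{\|Pu'\|^2>x\mid u\}\le\sum_{j=0}^{n-1}\binom{m+j-2}{j}x^j(1-x)^{m-1}\le\frac{p_n}{1-x}.$$
Multiplying by $\Pr\{\|Pu\|^2>x\}=p_n$ proves the claim. $\square$

**Proof of statement (I).** Theorem 1(I) gives $\mathcal R_\nu\le\nu\beta$ for all $\nu$. Take a real isometry $W$ and $\Theta=\operatorname{diag}(\frac{1-s}{1+s},1,\dots,1)$. Then $\mathbf u\in\{0,1\}$, and Theorem 1(II) gives equality for $\nu=1$.

**Proof of statements (II) and (III).** Average Lemma 4 over independent Haar isometries $W_k$. For fixed $\Delta$, apply Lemma 5 to $V\Delta W_k$, with $V$ Haar on $U(n)$. The spectrum of this matrix has the same law as that of $\Delta W_k$. Hence $\Pr\{\operatorname{spr}(\Delta W_k)^2>x\mid\Delta\}\ge\zeta$, and
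$$\mathcal R_{4nK}(r)\ge1-\mathbb E\big[(1-\zeta)^K\big]. \tag{C.1}$$
As $K\to\infty$, the right side tends to $\Pr\{\zeta>0\}=\Pr\{\bar\sigma(\Delta)>1/r\}=1-r^{-d}$. With (1.1), this proves (III).

Given $\Delta$, let $Z$ be binomial with parameters $K$ and $\zeta$. The right side of (C.1) is $\Pr\{Z\ge1\}$. By the Cauchy–Schwarz inequality and Lemma 6,
$$\Pr\{Z\ge1\}\ge\frac{(\mathbb E[Z])^2}{\mathbb E[Z^2]}\ge\Big(\frac1{Kp_n}+\frac1{1-x}\Big)^{-1}.$$
If $\nu\ge4n$, take $K=\lfloor\nu/(4n)\rfloor\ge\nu/(8n)$. If $n\le\nu<4n$, then $\mathcal R_\nu(r)\ge p_n$ by (2.2). In both cases,
$$\mathcal R_\nu(r)\ge\frac12\min\Big\{\frac{\nu p_n}{8n},\ 1-x\Big\}. \tag{C.2}$$

Finally, let $\kappa=r^2/r_*^2<1$. For $1\le j\le n-1$, the assumption $n\le m$ gives
$$\frac{c_{j-1}}{c_j}=\frac{j}{(m+j-1)x}\le\frac{n}{(n+m)x}=\kappa .$$
Hence $p_{k-1}\le\kappa p_k$ for $2\le k\le n$, and summing geometric series yields
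$$n\beta(r)\le\frac{p_n}{1-\kappa}\le\frac{c_{n-1}}{(1-\kappa)^2}. \tag{C.3}$$
Statement (II) follows from (C.2) and (C.3). $\square$

## Appendix D. Proof of Theorem 4

Normalize $\rho_0=1$. For $m=n$ and $\frac12\le x<1$,
$$\frac{[4x(1-x)]^n}{8n}\le p_n\le[4x(1-x)]^n. \tag{D.1}$$
The lower bound follows from $p_n\ge c_{n-1}$ and $\binom{2n-2}{n-1}\ge4^{n-1}/(2n-1)$. For the upper bound,
$$p_n=\Pr\{\mathrm{Bin}(2n-1,x)\le n-1\}\le\sum_{j=0}^n\binom{2n}{j}x^j(1-x)^{2n-j}\le4^nx^n(1-x)^n .$$

**Proof of statement (I).** The stated bound is the radius $r\in(1,\sqrt2)$ at which $[4x(1-x)]^n=\varepsilon/\nu$. At this radius, Theorem 1 and (D.1) give
$$1-\mathscr P(r)\le\nu\beta(r)\le\nu p_n\le\varepsilon .$$

**Proof of statement (II).** Let $r_c$ be the asserted limit. By (I), the lower limit is at least $r_c$.

Suppose $c>0$, and fix $r\in(r_c,\sqrt2)$. Then $4x(1-x)>e^{-c}$, so (D.1) gives $\nu p_n/(n\varepsilon)\to\infty$. Also $(1-x)/\varepsilon\to\infty$. By (C.2), eventually $\mathcal R_\nu(r)>\varepsilon$, so some system in $\mathcal M_\nu$ has $\rho(\varepsilon)\le r$. Now let $r\downarrow r_c$.

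If $c=0$, use the system $M_1$ of Section 2 with $W=I$. At $r=\sqrt2$ we have $p_n=\frac12$, so (2.2) gives $\rho(\varepsilon)\le\sqrt2$ whenever $\varepsilon<\frac12$. $\square$

## References

[1] M. ALLARD AND M. KIEBURG, "Correlation functions between singular values and eigenvalues," arXiv:2403.19157.

[2] B. R. BARMISH, C. M. LAGOA, AND R. TEMPO, "Radially truncated uniform distributions for probabilistic robustness of control systems," *Proc. American Control Conference*, pp. 853–857, 1997.

[3] G. C. CALAFIORE, F. DABBENE, AND R. TEMPO, "Randomized algorithms for probabilistic robustness with real and complex structured uncertainty," *IEEE Transactions on Automatic Control*, vol. 45, pp. 2218–2235, 2000.

[4] X. CHEN, K. ZHOU, AND J. L. ARAVENA, "Probabilistic robustness analysis — risks, complexity and algorithms," arXiv:0707.0828.

[5] X. CHEN, K. ZHOU, AND J. L. ARAVENA, "A statistical theory for the analysis of uncertain systems," arXiv:0707.0823.

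[6] B. COLLINS, "Product of random projections, Jacobi ensembles and universality problems arising from free probability," *Probability Theory and Related Fields*, vol. 133, pp. 315–344, 2005.

[7] J.-P. DEDIEU AND M. SHUB, "On random and mean exponents for unitarily invariant probability measures on $GL_n(\mathbb C)$," *Astérisque*, vol. 287, pp. 1–18, 2003.

[8] Y. V. FYODOROV AND B. A. KHORUZHENKO, "On absolute moments of characteristic polynomials of a certain class of complex random matrices," *Communications in Mathematical Physics*, vol. 273, pp. 561–599, 2007.

[9] U. HAAGERUP AND F. LARSEN, "Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras," *Journal of Functional Analysis*, vol. 176, pp. 331–367, 2000.

[10] J. B. HOUGH, M. KRISHNAPUR, Y. PERES, AND B. VIRÁG, *Zeros of Gaussian Analytic Functions and Determinantal Point Processes*, American Mathematical Society, 2009.

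[11] S. KHATRI AND P. A. PARRILO, "Guaranteed bounds for probabilistic $\mu$," *Proc. IEEE Conference on Decision and Control*, 1998.

[12] M. KIEBURG AND H. KÖSTERS, "Exact relation between singular value and eigenvalue statistics," arXiv:1601.02586.

[13] T. RANSFORD, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[14] V. RENGANATHAN, "Probabilistic robustness in the gap metric," arXiv:2507.10010.

[15] Y. WEI AND Y. V. FYODOROV, "On the mean density of complex eigenvalues for an ensemble of random matrices with prescribed singular values," *Journal of Physics A*, vol. 41, 2008; arXiv:0809.2726.

[16] K. ZHOU, J. C. DOYLE, AND K. GLOVER, *Robust and Optimal Control*, Prentice Hall, 1996.

[17] X. ZHU, Y. HUANG, AND J. DOYLE, "Soft vs. hard bounds in probabilistic robustness analysis," *Proc. IEEE Conference on Decision and Control*, 1996.

[18] K. ŻYCZKOWSKI AND H.-J. SOMMERS, "Truncations of random unitary matrices," *Journal of Physics A*, vol. 33, pp. 2045–2057, 2000.
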